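# A Critical Traffic Density for Stable Deadlock of Multicopters under Force Field Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under force field control, each multicopter is attracted by its waypoint and repelled by its neighbors. This paper studies when a fleet of $N$ multicopters can come to a stable standstill before arriving. The saturated controller of Quan, Fu and Cai is considered in obstacle-free airspace of dimension $d=2$ or $3$. Maximum speeds lie within a factor of two, and the barrier function is semialgebraic, has finite range $r_{\rm a}$, and is singular only at zero distance. Let $D$ be the least distance between waypoints. For each fixed controller there is $c_*>0$, independent of $N$ and $D$, such that every stable deadlock has more than $c_*(D/r_{\rm a})^d$ multicopters in some ball of radius $D/8$. Hence a spacing of order $N^{1/d}r_{\rm a}$ ensures arrival for almost all waypoints, maximum speeds and initial states. When the repulsion gain is large, an example with unequal speeds shows that this order is optimal. The proof turns stability into a weighted Korn inequality and shows that such an inequality cannot hold on a set of small volume.

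## I. Introduction

### A. Background

In free flight, aircraft keep their own separation. The force field method [2] is one of the simplest ways to do so, since it needs neither planning nor communication. Its known weakness is deadlock: attraction and repulsion may cancel before the waypoints are reached. A small disturbance can end an unstable deadlock, but not a stable one.

Quan, Fu and Cai [1] designed a saturated force field controller and analyzed it for one multicopter and one slower obstacle. Their convergence argument rests on the instability of a bearing angle. In their Remark 7, they state without proof that cooperative multicopters all reach their waypoints. They also simulate 41 multicopters with maximum speeds from 5 to 10 m/s. This leaves open how much traffic the controller can handle without a stable deadlock.

### B. Existing Deadlock Results

Earlier work falls into three groups.

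- **Specially designed potentials.** Navigation functions [3] have no undesired local minima, but they are built from a global description of the free space.
- **Additional mechanisms.** Deadlock can be addressed by adding circulating fields [4] or internal decision dynamics [5]. These results concern modified controllers.
- **Analysis of equilibria.** Grover, Liu and Sycara [6] describe deadlock under control barrier functions as a force balance, and resolve it for two and three robots. The closest work is that of Fu, Quan, Li and Cai [7], who argue that undesired equilibria of the present controller are unstable. There the destinations are lines, and multicopters leave the airspace on arrival.

Point waypoints are harder than lines. Saturated attraction to a point resists sideways motion, and this can stabilize a jam. I know of no earlier criterion for this case that is sharp in the fleet size.

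### C. Proposed Analysis Method

A deadlocked fleet is treated as a compressed elastic body. Compression favors rotation, which is the many-vehicle form of the angle instability in [1]. Rotating a whole jam is not enough, because the waypoints can hold a long jam in place. Such a jam must be bent instead. The main task is to find a bending motion for *every* sparse jam, whatever its shape and internal forces.

Several ideas used here are known. The destabilizing effect of compression is familiar in the physics of jamming [8], and the link between buckling and Korn's inequality appears in [9]. Alberti [10] and De Philippis and Rindler [11] showed that a singular measure cannot carry divergence-free fields in $d$ independent directions. Bate and Weigt [12] bound the volume of the support when such fields are nearly constant. Here the fields are only square integrable, so a location and scale where they are nearly constant must be found. This is done with the conditioned Brownian motion of Föllmer [13].

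### D. Contributions

Under Assumptions 1–3 below, the contributions are the following.

(i) Every fixed controller has a positive critical traffic density, measured at the scale of the waypoint spacing. Below it, every deadlock is unstable, for any fleet size (Theorem 1).

(ii) The resulting spacing $N^{1/d}r_{\rm a}$ has optimal order for large repulsion gains, when unequal speeds are allowed (Theorem 2). In particular, Remark 7 of [1] fails for such gains at any fixed spacing once the fleet is large.

(iii) With an avoidance radius that grows as a small power of $N$, separation and almost-sure arrival hold together, at a spacing whose exponent is arbitrarily close to $1/d$ (Corollary 1).

## II. Problem Formulation

### A. Control Model

There are $N\ge2$ multicopters in $\mathbb R^d$, $d\in\{2,3\}$, and no other obstacles. The case $d=2$ is the altitude hold mode of [1]. The model is
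$$\dot p_i=v_i,\qquad \dot v_i=-l_i(v_i-v_{{\rm c},i}),\qquad l_i>0. \tag{1}$$
The filtered position $\xi_i=p_i+v_i/l_i$ satisfies $\dot\xi_i=v_{{\rm c},i}$. Since $\dot p_i=l_i(\xi_i-p_i)$, convergence of $\xi_i$ implies convergence of $p_i$ to the same point. The $\xi_i(0)$ are taken to be distinct.

### B. Force Field Controller

Let $w_i$ be the waypoint and $v_{{\rm m},i}$ the maximum speed of multicopter $i$. Write
$$D_i=|\xi_i-w_i|,\qquad s_{ij}=|\xi_i-\xi_j|,\qquad n_{ij}=(\xi_i-\xi_j)/s_{ij}.$$
Let $\operatorname{sat}(x,a)$ be the projection of $x$ onto the ball of radius $a$ about the origin. Given a barrier function $\phi$, put $F=-\phi'$. With one repulsive term per neighbor and a gain $k_1>0$, the controller of [1] is
$$v_{{\rm c},i}=-\operatorname{sat}\Big(\operatorname{sat}\big(k_1(\xi_i-w_i),v_{{\rm m},i}\big)-R_i,\ v_{{\rm m},i}\Big),\qquad R_i=\sum_{j\ne i}F(s_{ij})n_{ij}. \tag{2}$$

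### C. Deadlock Problem

**Assumption 1.** The function $\phi:(0,\infty)\to[0,\infty)$ is nonincreasing and semialgebraic, and has a locally Lipschitz derivative. It is positive exactly on $(0,r_{\rm a})$, and $\phi(s)\to\infty$ as $s\to0$.

**Assumption 2.** For a fixed $v_0>0$, all maximum speeds lie in $[v_0,2v_0]$.

**Assumption 3.** The waypoints are static, and $D=\min_{i\ne j}|w_i-w_j|>r_{\rm a}$.

A *deadlock* is an equilibrium $\xi\ne w$ of $\dot\xi=v_{\rm c}$. Stability is meant in the sense of Lyapunov.

**Deadlock Problem.** For a fixed controller, determine how many multicopters, and at what density, are needed for a stable deadlock at waypoint spacing $D$.

**Remark 1.** A function given piecewise by finitely many algebraic formulas is semialgebraic. Assumption 1 covers Khatib's function $k_2\max(1/s-1/r_{\rm a},0)^2$. It also covers the barrier function of [1],
$$\phi(s)=\frac{k_2\,\sigma(s)}{(1+\epsilon)s-r_1\,\varsigma(s/r_1)},\qquad 0<r_1<r_{\rm a},$$
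where $\sigma$ is the cubic cutoff between $r_1$ and $r_{\rm a}$, and $\varsigma(x)$ is $\min(x,1)$ with its corner rounded by a circular arc.

## III. Preliminaries

Below, $c$ and $C$ are positive constants that may change from line to line and never depend on $N$ or $D$. Matrices carry the Frobenius norm and the inner product $A:B$. The ball with center $y$ and radius $s$ is $B(y,s)$.

### A. Lyapunov-Like Function

Define
$$V(\xi)=\sum_i\int_0^{D_i}\min(k_1s,v_{{\rm m},i})\,ds+V_{\rm r}(\xi),\qquad V_{\rm r}=\sum_{i<j}\phi(s_{ij}). \tag{3}$$
Then $\dot\xi_i=-\operatorname{sat}(\nabla_iV,v_{{\rm m},i})$.

**Lemma 1.** Under Assumptions 1–3, (i) every stable equilibrium is a local minimum of $V$; (ii) for almost all waypoints and maximum speeds, almost every solution converges to a local minimum of $V$.

*Proof.* See *Appendix*. □

### B. Korn Inequalities

For a vector field $u$, let $(\nabla u)_{ab}=\partial_bu_a$ and $e(u)=(\nabla u+\nabla u^{\rm T})/2$. On a bounded connected Lipschitz domain, every $u\in H^1$ satisfies the classical Korn inequalities [14]
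$$\min_{\Omega=-\Omega^{\rm T}}\int|\nabla u-\Omega|^2\le C\int|e(u)|^2, \tag{4}$$
$$\int|\nabla u|^2\le C\int|e(u)|^2+C\int|u|^2, \tag{5}$$
where $\Omega$ is a constant matrix and $C$ depends only on the domain. The next lemma is a converse for arbitrary weights.

**Lemma 2.** Let $K\ge1$. Let $\mu$ be a nonzero finite measure supported in the closed unit ball, and let $b\ge0$ satisfy $\int b\,d\mu\le K\mu(\mathbb R^d)$. Let $S$ be a measurable field of symmetric matrices with $|S|=1$. Suppose that
$$\int|\nabla u\,S|^2d\mu\le K\int|e(u)|^2d\mu+\int|u|^2\,b\,d\mu \tag{6}$$
for all smooth $u$. Then the support of $\mu$ has volume at least $c(K,d)>0$.

*Proof.* See *Appendix*. □

## IV. Deadlock Analysis

### A. Stability as a Korn Inequality

Choose units with $r_{\rm a}=v_0=1$. Call multicopter $i$ *anchored* if $D_i<D/4$, and *free* otherwise. Two anchored multicopters are more than $D/2$ apart.

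Let $\beta_i$ be the uniform probability measure on $B(\xi_i,2)$. Define
$$\pi_{ij}=s_{ij}F(s_{ij}),\qquad \pi_i=\sum_{j\ne i}\pi_{ij},\qquad \mu=\sum_i\pi_i\beta_i.$$
The measure $\mu$ records the pressure in the fleet. Define a positive semidefinite matrix field $S$ by
$$S^2\mu=\sum_i\sum_{j\ne i}\pi_{ij}\,n_{ij}n_{ij}^{\rm T}\,\beta_i .$$
Taking traces gives $|S|=1$ almost everywhere with respect to $\mu$.

**Lemma 3.** Under Assumptions 1–3, let $D\ge\max(4,8/k_1)$, and let the deadlock $\xi$ be a local minimum of $V$. Then $\mu\ne0$, and $\pi_i\ge c$ for every free $i$. Moreover,
$$\int|\nabla u\,S|^2d\mu\le C\int|e(u)|^2d\mu+C\sum_{i\ {\rm free}}\frac1{D_i}\int|u|^2d\beta_i \tag{7}$$
for every smooth $u$ that has mean zero on $B(\xi_i,1)$ for all anchored $i$.

*Proof.* See *Appendix*. □

### B. Critical Density

Lemmas 1–3 lead to the main result.

**Theorem 1.** Consider (1), (2) under Assumptions 1–3. There is $c_*>0$, depending only on $d$, on $k_1r_{\rm a}/v_0$ and on the function $s\mapsto\phi(r_{\rm a}s)/(r_{\rm a}v_0)$, with the following properties. Call $\xi$ *congested* if some ball of radius $D/8$ contains more than $c_*(D/r_{\rm a})^d$ of the points $\xi_i$. Then, for every $N$:

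(i) Every stable deadlock is congested.

(ii) For almost all waypoints and maximum speeds, and almost all initial states, either $p_i(t)\to w_i$ for every $i$, or $\xi(t)$ converges to a congested deadlock.

(iii) If $D\ge(N/c_*)^{1/d}r_{\rm a}$, then every deadlock is unstable, and only the first alternative in (ii) occurs.

*Proof.* Under the condition in (iii), no configuration is congested. By Lemma 1, it therefore suffices to show that a deadlock which is a local minimum of $V$ is congested. Take $r_{\rm a}=v_0=1$. We may assume that $D$ is large, since bounded $D$ is covered by decreasing $c_*$.

**Step 1. Choice of a ball.** Let $\ell=D/80$. Choose $y$ to maximize $\mu(B(y,\ell))$, and call the maximum $m>0$. Covering by balls of radius $\ell$ gives
$$\mu(B(y,11\ell))\le Cm. \tag{8}$$
Let $M$ be the number of multicopters in $B^*=B(y,D/8)$. Since $m>0$, this ball contains an interacting pair, so $M\ge2$. At most one multicopter in $B^*$ is anchored. Lemma 3 and (8) therefore give $M\le Cm$.

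We must show $M\ge cD^d$, so assume $M\le D^d$. Define $\lambda$ by
$$\lambda^2=M^{1/d}D.$$
Then $\sqrt D\le\lambda\le D$.

**Step 2. Effect of the waypoints.** Order the free multicopters in $B^*$ by their distances to go, $D_{(1)}\le D_{(2)}\le\cdots$. The first $k$ waypoints are $D$-separated and lie within $D_{(k)}+D/8$ of $y$. Since $D_{(k)}\ge D/4$, comparing volumes gives $k\le(7D_{(k)}/D)^d$. Hence the measure $\eta=\sum\beta_i/D_i$, summed over these multicopters, satisfies
$$\eta(\mathbb R^d)\le CM^{1-1/d}/D\le Cm/\lambda^2. \tag{9}$$
Also $\eta\ll\mu$, because $\pi_i>0$ for free $i$. All fields inserted into (7) below are supported in $B(y,4\ell)$. For them, the last term of (7) is $C\int|u|^2d\eta$.

**Step 3. Removal of the anchored multicopter.** Suppose that an anchored multicopter lies at $z\in B(y,3\ell)$. Let $\Lambda\ge2$ and $\rho=\delta\lambda$, where $\Lambda\delta\le1/80$. Take a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $[0,\rho]$ and to $0$ beyond $\Lambda\rho$, such that $s|\psi'(s)|\le2/\log\Lambda$.

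For coordinate vectors $e_a,e_b$ with $a<b$, put $\Omega=e_ae_b^{\rm T}-e_be_a^{\rm T}$ and
$$u(x)=\psi(|x-z|)\,\Omega(x-z).$$
This field is odd about $z$, so (7) applies. It satisfies $|e(u)|\le C/\log\Lambda$ and $|u|\le\Lambda\rho$, and $\nabla u=\Omega$ on $B(z,\rho)$. Sum over $\Omega$ and use $\sum|\Omega S|^2=d-1$, (8) and (9). This gives
$$\mu(B(z,\rho))\le Cm/\log^2\Lambda+C\Lambda^2\delta^2m .$$
Fix $\Lambda$ large and then $\delta$ small, so that the right side is at most $m/2$. For large $D$ we have $\rho\ge4$.

Whether or not such a $z$ exists, there is thus a smooth $\chi$ with values in $[0,1]$ and support in $B(y,2\ell)$, which vanishes on $B(\xi_i,1)$ for every anchored $i$ and satisfies
$$|\nabla\chi|\le C/\lambda,\qquad \int\chi^2d\mu\ge m/2 .$$

**Step 4. Volume estimate.** Use a partition of unity to write $\chi^2=\sum_a\chi_a^2$. Here each $\chi_a\ge0$ is smooth and supported in a ball of radius $\lambda$, and $\sum_a|\nabla\chi_a|^2\le C/\lambda^2$. For any smooth $u$, applying (7) to $\chi_au$ gives
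$$\int|\nabla u\,S|^2d\mu_a\le C\int|e(u)|^2d\mu_a+\int|u|^2d\eta_a,$$
where $\mu_a=\chi_a^2\mu$ and $\eta_a=C\chi_a^2\eta+C|\nabla\chi_a|^2\mu$. We have $\eta_a\ll\mu_a$, because $\nabla\chi_a=0$ wherever $\chi_a=0$.

The masses of the $\mu_a$ sum to at least $m/2$. By (8) and (9), those of the $\eta_a$ sum to at most $Cm/\lambda^2$. Thus some nonzero $\mu_a$ satisfies $\eta_a(\mathbb R^d)\le C\lambda^{-2}\mu_a(\mathbb R^d)$.

After rescaling by $\lambda$, Lemma 2 shows that the support of $\mu_a$ has volume at least $c\lambda^d$. This support is covered by $M$ closed balls of radius $2$. Therefore
$$M\ge c\lambda^d=c\,(MD^d)^{1/2},$$
and so $M\ge cD^d$. □

**Remark 2.** Parts (i) and (ii) put no limit on the size of the fleet. A tight cluster alone cannot produce a stable deadlock. The multicopters must reach a fixed average density over a region as wide as a fixed fraction of the waypoint spacing.

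### C. Result Extension to Conflict-Free Flight

Theorem 1 does not assert separation, since a large fleet may compress a fixed barrier. Separation follows from the next estimate.

**Proposition 1.** Under Assumptions 1–2, suppose that $F(s)>9Nv_0$ for all $s\le s_1$. If $V_{\rm r}\le N^2\phi(s_1)$ initially, then this holds for all time.

*Proof.* See *Appendix*. □

**Corollary 1.** Let $p\ge2$ be an integer and $r_0>0$ a required separation. Choose
$$r_{\rm a}=5N^{3/p}r_0,\qquad k_1=v_0/r_{\rm a},\qquad \phi(s)=v_0r_{\rm a}\max(r_{\rm a}/s-1,0)^p .$$
Under Assumptions 2–3, if all $s_{ij}(0)\ge r_{\rm a}$, then all $s_{ij}(t)>r_0$ for $t\ge0$. If also $D\ge C_pN^{1/d+3/p}r_0$, where $C_p$ depends only on $p$ and $d$, then all multicopters converge to their waypoints for almost all such waypoints, maximum speeds and initial states.

*Proof.* Define $s_1$ by $(r_{\rm a}/s_1-1)^p=9N$. For $s\le s_1$ we have $F(s)\ge2v_0(r_{\rm a}/s-1)^p>9Nv_0$. Initially $V_{\rm r}=0$, so Proposition 1 gives
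$$V_{\rm r}\le9N^3v_0r_{\rm a}<\phi(r_0).$$
This proves separation. For these controllers, $c_*$ depends only on $p$ and $d$, so Theorem 1(iii) gives arrival. □

## V. A Stable Deadlock Scenario

The following construction shows that the order in Theorem 1 cannot be improved.

**Theorem 2.** Let $\phi$ satisfy Assumption 1 and let $k_1>0$. Fix a sufficiently large gain $k_2$, and use the barrier function $k_2\phi$ in (2). For every sufficiently large $N$, there are maximum speeds in $(v_0,2v_0)$ and waypoints with
$$D\ge c\,N^{1/d}r_{\rm a}$$
for which the fleet has an exponentially stable deadlock with all $s_{ij}>0.9\,r_{\rm a}$. Here $c>0$ is absolute. The deadlock persists under small changes of the waypoints and maximum speeds.

*Proof.* Take $r_{\rm a}=v_0=1$ and write $F=-k_2\phi'$. In this proof, $c$ and $C$ are absolute.

**Step 1. Working range.** The Puiseux expansion of $\phi$ at $1$ [15] gives $\phi(s)\sim a(1-s)^p$ with $a>0$ and $p\ge2$, and it may be differentiated termwise. For large $k_2$, there is thus an interval $I\subset(0.9,1)$ on which $F$ is smooth, decreases from $2$ to $1/4$, and satisfies
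$$\kappa\le -F'\le10\kappa .$$
Here $\kappa\to\infty$ as $k_2\to\infty$, and $I$ has length at most $2/\kappa$.

**Step 2. A compressed block.** Let $F_0=0.6$ if $d=2$ and $F_0=0.42$ if $d=3$. For a large odd $L$, consider the sites
$$z=(z_0,\dots,z_d)\in\mathbb Z_{\ge0}^{d+1},\qquad z_0+\dots+z_d=L.$$
Join two sites by an edge if they differ by some $e_a-e_b$. The sites fill a regular simplex. Place it in $\mathbb R^d$, scaled so that each edge has the length in $I$ at which $F=F_0$. Let $n^0_{ij}$ denote the edge directions at this stage.

Call $z_0$ the layer index. For each odd $k<L$, narrow the gap between layers $k$ and $k+1$ until the edges across it carry the force $2F_0$. Directions and relative distances change by $O(1/\kappa)$. Nonadjacent sites were at least $0.9\sqrt2$ apart, so they still do not interact.

At a given site, let $q_-F_0$ and $q_+F_0$ be the forces on edges to the previous and next layers. Let $j$ be the number of positive entries among $z_1,\dots,z_d$. Summing the edge forces gives
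$$\frac{|R_i|^2}{F_0^2}=\frac{(jq_+-dq_-)^2+j(d-j+q_+-q_-)^2+(d-j)(j+q_-)^2}{2}+O(1/\kappa).$$
Below the apex, $j\ge1$ and $(q_-,q_+)$ is $(0,1)$, $(1,2)$ or $(2,1)$. At the apex, $j=0$ and $q_-=1$. The fraction on the right takes the values $3,4,9$ for $d=2$, and $6,8,9,16,22$ for $d=3$. Hence all $|R_i|$ lie in a fixed compact subinterval of $(1,2)$.

By symmetry, at all interior sites of odd layers, $-R_i$ has the same direction $n_*$, normal to the layers.

**Step 3. Waypoints.** Select the interior sites with $z_0,\dots,z_{d-1}$ all odd. No two are adjacent. Split them into two families according to $z_0\bmod4$. Every site is within a bounded number of edges of each family.

Allow each selected multicopter to move by at most $\delta/\kappa$. For a small absolute $\delta$, all edge lengths stay in $I$ and all $|R_i|$ stay in $(1,2)$. On this small ball, the Hessian of $V_{\rm r}$ in $\xi_i$ is at least $c\kappa$, because the incident edge directions span $\mathbb R^d$. So the values taken by $R_i$ cover a ball of radius $c\delta$ about its initial value. Therefore, for a small absolute $\theta>0$, each selected $-R_i$ can independently be given any direction within angle $\theta$ of $n_*$.

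Let $H=c_1L^2$, with $c_1$ to be fixed. Take two balls of radius $\theta H/10$, centered at distance $H$ from a point of the block, in directions at angle $\theta/2$ on opposite sides of $n_*$. The block has diameter $O(L)$. For large $L$, all directions from the block to these balls are therefore within $\theta$ of $n_*$, and directions to different balls differ by at least $\theta/2$.

There are $O(L^d)$ sites. So the members of the two families can be given targets in the two balls, respectively, with mutual distances at least $cH/L=cc_1L$. Move each selected multicopter until $-R_i$ is parallel to, and points along, the vector from its unmoved site to its target. Shift the target by the same displacement, and take the result as $w_i$.

For the other multicopters, choose $w_i$ successively on the ray from $\xi_i$ in direction $-R_i$, far enough out to keep the spacing and to have $D_i>2/k_1$. Set $v_{{\rm m},i}=|R_i|$ for all $i$. For large $L$, all attractions are saturated, $\xi$ is a deadlock, and $D\ge cc_1L$.

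**Step 4. Stability.** For displacements $u_i$, write $u_{ij}=u_i-u_j$. Let $P_i$ be the orthogonal projection onto $R_i^\perp$. The Hessian form of $V$ satisfies
$$Q(u)\ge\kappa\sum_{\rm edges}(n_{ij}\cdot u_{ij})^2-C\sum_{\rm edges}|u_{ij}|^2+\frac1{2H}\sum_{i\ {\rm selected}}|P_iu_i|^2 .$$
If $i$ and $j$ belong to different families, then $|P_ix|^2+|P_jx|^2\ge c|x|^2$ for all $x$. Compare each site with a nearby member of each family, and use $|n_{ij}-n^0_{ij}|\le C/\kappa$. For $H\ge1$, this yields
$$Q(u)\ge\frac\kappa2\sum_{\rm edges}(n^0_{ij}\cdot u_{ij})^2-C\sum_{\rm edges}|u_{ij}|^2+\frac cH\sum_i|u_i|^2. \tag{10}$$

The undeformed simplex is tiled by regular triangles, or by regular tetrahedra and octahedra. Split each octahedron into four tetrahedra and interpolate $u$ piecewise affinely. The edge framework of each cell is infinitesimally rigid; for the octahedron, this is Dehn's theorem on convex polyhedra with triangular faces [16]. By finite dimensionality, $\int_{\rm cell}|e(u)|^2\le C\sum(n^0_{ij}\cdot u_{ij})^2$, summed over the edges of that cell. Now (5), rescaled to the simplex, gives
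$$\sum_{\rm edges}|u_{ij}|^2\le C\sum_{\rm edges}(n^0_{ij}\cdot u_{ij})^2+\frac C{L^2}\sum_i|u_i|^2 .$$
Substituting into (10) shows that $Q$ is positive definite when $\kappa$ is large and $c_1$ is small, both independently of $L$.

Near $\xi$ the dynamics is $\dot\xi=-\nabla V$. So the deadlock is exponentially stable, and it persists by the implicit function theorem. Given $N$, use the largest odd $L$ whose block has at most $N$ sites, and put the remaining multicopters at their own remote waypoints. Then $L\ge cN^{1/d}$. □

**Remark 3.** For a fixed controller with large $k_2$, including that of [1], Theorems 1 and 2 show that the least fleet admitting a stable deadlock at spacing at least $D$ has size $\Theta((D/r_{\rm a})^d)$ as $D\to\infty$.

## VI. Conclusions

The deadlock problem for cooperative multicopters under force field control has been studied. Each fixed controller in the class considered has a critical traffic density below which no deadlock is stable. The corresponding spacing $N^{1/d}r_{\rm a}$ has optimal order for large repulsion gains.

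Three limitations remain. The constant $c_*$ depends on the gains and is not computed. Optimality is not shown for identical maximum speeds or small gains. Barrier functions that blow up at a positive distance are not covered.

## VII. Appendix

### A. Proof of Lemma 1

Sublevel sets of $V$ are compact subsets of the space of distinct configurations. Also $\dot V\le0$, with equality only at equilibria. By LaSalle's principle, solutions exist for all time and approach the set of equilibria.

(i) A $C^1$ semialgebraic function has finitely many critical values [15]. So an equilibrium $\xi^*$ has a closed neighborhood in which every equilibrium has value $V(\xi^*)$. If $\xi^*$ is not a local minimum, there are arbitrarily close points of smaller value. Solutions from these points must leave the neighborhood.

(ii) The function $\phi$ is smooth outside a finite set $Z$. If $\xi$ is an equilibrium, then for some $t\in\mathbb R^N$,
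$$w_i=\xi_i-\big(k_1^{-1}+\max(t_i,0)\big)R_i(\xi),\qquad v_{{\rm m},i}=|R_i(\xi)|+\max(-t_i,0).$$
This defines a locally Lipschitz map $(\xi,t)\mapsto(w,v_{\rm m})$ between spaces of equal dimension. The function $V$ is smooth near $\xi$ unless some $t_i=0$ or some $s_{ij}\in Z$. These conditions define a null set, whose image is null.

At smooth points, the derivative of $\nabla V$ with respect to $(w,v_{\rm m})$ is onto. By the parametric Sard theorem, for almost all parameters every equilibrium is thus a smooth nondegenerate critical point. Equilibria are then isolated, and every solution converges to one of them.

The outer saturation is inactive near an equilibrium. Hence each equilibrium that is not a minimum has a local stable manifold of positive codimension. The flow maps are locally bi-Lipschitz, so its basin is null. There are only countably many such equilibria. □

### B. Proof of Lemma 2

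**Step 1. A conditioned Brownian motion.** Let $\gamma_s$ be the centered Gaussian density with covariance $s$ times the identity. Call $(\mu,S,b)$ a *model* if $\mu$ has compact support, $\int\gamma_1d\mu=1$, $S$ is symmetric with $|S|=1$, $0\le b\in L^1(\mu)$, and (6) holds.

For a model, put $h(t,y)=(\mu*\gamma_{1-t})(y)$ and $\zeta=\nabla\log h$ for $0\le t<1$. Let $Y$ be a Brownian bridge on $[0,1]$ from $0$ to a random endpoint with law $\gamma_1\mu$. Denote its law by $\mathsf P$ and its filtration by $\mathcal F_t$. For a function $g$, write $\mathsf Eg=\mathsf Eg(Y_1)$.

The law $\mathsf P$ is the Doob transform of Wiener measure $\mathsf W$ by $h$, and the following facts are standard [13], [17]. For a stopping time $\sigma$,
$$d\mathsf P=h(\sigma,Y_\sigma)\,d\mathsf W\quad\text{on }\mathcal F_\sigma\cap\{\sigma<1\}. \tag{11}$$
Also $dY=\zeta\,dt+dB$ for a $\mathsf P$-Brownian motion $B$. The martingale $\bar g_t=\mathsf E[g\mid\mathcal F_t]$ equals $\bar g(t,Y_t)$, where $\bar g=((g\mu)*\gamma_{1-t})/h$. Itô's formula gives
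$$d\log h=\zeta\cdot dB+\tfrac12|\zeta|^2dt,\qquad d\bar g=\nabla\bar g\,dB. \tag{12}$$

The *zoom* at $(t,y)$ uses the coordinate $(x-y)/\sqrt{1-t}$, divides $\mu$ by $(1-t)^{d/2}h(t,y)$, and multiplies $b$ by $1-t$. It is again a model. By the strong Markov property, the rescaled future of $Y$ after a stopping time $\sigma<1$ is the process of the zoom at $(\sigma,Y_\sigma)$.

**Step 2. Concentrating sequences.** We now consider sequences of models and omit the sequence index. Call a sequence *concentrating* if

(a) $\mathsf Eb\le C$ and $\mu(B(0,R))\le CR^d$ for all $R\ge1$;

(b) it comes with levels $\alpha\to\infty$ such that $\mathsf P(T<1)\to1$. Here $T$ is the first time at which $h(t,Y_t)=\alpha$, and $T=1$ if there is none.

Suppose that the lemma is false. Then there are models supported in the unit ball that satisfy (a), with supports inside open sets $O$ of volume $|O|\to0$. By (11),
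$$\mathsf P(T=1)\le\liminf_{t\to1}\mathsf P\big(h(t,Y_t)\le\alpha,\ Y_t\in O\big)\le\alpha|O| .$$
Taking $\alpha=|O|^{-1/2}$ gives a concentrating sequence.

Call a sequence of vector fields $g$ *admissible* if $\operatorname{div}(g\mu)=k\mu$ in distributions, with $\mathsf E|g|^2+\mathsf E|k|\le C$. Multiplication by a fixed function in $C_c^\infty$ preserves admissibility. A zoom multiplies $k$ by $\sqrt{1-t}\le1$.

Say that a concentrating sequence has *rank* $j$ if there are admissible $g^1,\dots,g^j$ and fixed linearly independent vectors $\tau^1,\dots,\tau^j$ such that
$$\mathsf E|\bar g^a_T-\tau^a|^2\to0,\qquad a=1,\dots,j. \tag{13}$$
Rank $0$ is always possible. Among all concentrating sequences, choose one with the largest possible rank $j$.

**Step 3. The rank is less than $d$.** For admissible $g$, convolving the divergence equation with $\gamma_{1-t}$ gives $\bar g\cdot\zeta=\bar k-\operatorname{div}\bar g$. Therefore, along $Y$,
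$$\int_0^1(\bar g\cdot\zeta)^2dt\le2\sup_t\bar k_t^2+2d\int_0^1|\nabla\bar g|^2dt .$$
The first term is bounded in probability by Doob's inequality. By (12), the last integral has expectation at most $\mathsf E|g|^2$. So the left side is bounded in probability.

Suppose that $j=d$. By (13) and Doob's inequality, $\sup_{t\le T}|\bar g^a_t-\tau^a|\to0$ in probability. Thus, with probability tending to one, $|\zeta|^2\le C\sum_a(\bar g^a\cdot\zeta)^2$ up to time $T$. Hence $\int_0^T|\zeta|^2dt$ is bounded in probability, and so is $\int_0^T\zeta\cdot dB$ on $\{T<1\}$. By (12), this contradicts $\log\alpha\to\infty$.

We may therefore fix a unit vector $\nu$ orthogonal to all $\tau^a$.

**Step 4. Every admissible $g$ satisfies $\nu\cdot\mathsf Eg\to0$.** Otherwise, pass to a subsequence with $|\nu\cdot\mathsf Eg|\ge2\delta>0$. We construct a sequence of rank $j+1$.

Choose integers $q\to\infty$ with $\alpha^{1/q}\to\infty$. Define the hitting times of the levels $\alpha^{i/q}$, $0\le i\le q$, as in (b). Martingale increments are orthogonal, so two consecutive such times $\sigma\le\sigma'$ satisfy
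$$\mathsf E|\bar g_{\sigma'}-\bar g_\sigma|^2\le C/q .$$
Let $\beta\ge1$ be the level belonging to $\sigma$. Since $\mathsf E\bar g_\sigma=\mathsf Eg$, the Cauchy–Schwarz inequality gives
$$\mathsf P(|\nu\cdot\bar g_\sigma|\ge\delta)\ge\delta^2/C. \tag{14}$$

On $\{\sigma<1\}$, let $\mu'$ be the zoom at $(\sigma,Y_\sigma)$, and put $\Gamma=\sup_{R\ge1}R^{-d}\mu'(B(0,R))$. We claim that, for large $\Lambda$,
$$\mathsf P(\sigma<1,\ \Gamma>\Lambda)\le C/\Lambda. \tag{15}$$
Let
$$U=\Big\{x:\sup_{s>0}s^{-d}\mu(B(x,s))>2^{-d}\Lambda\beta\Big\}.$$
For $x\in B(0,R)$ with $R\ge1$, condition (a) shows that only radii $s<R$ can exceed this threshold. The Hardy–Littlewood weak-type inequality, applied to $\mu$ restricted to $B(0,2R)$, gives $|U\cap B(0,R)|\le CR^d/(\Lambda\beta)$. Summing over annuli yields $\mathsf W(Y_1\in U)\le C/(\Lambda\beta)$.

On the event in (15), the ball $B(Y_\sigma,\sqrt{1-\sigma})$ lies in $U$. Under $\mathsf W$, the point $Y_1$ falls in this ball with a fixed positive conditional probability. So the event has $\mathsf W$-probability at most $C/(\Lambda\beta)$. Now (11) proves (15).

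Next consider conditional expectations given $\mathcal F_\sigma$. Those of $b$, and of $|g|^2+|k|$ for each of the $j+1$ fields, are bounded in probability by Markov's inequality. That of
$$\mathbf 1_{\{\sigma'=1\}}+|\bar g_{\sigma'}-\bar g_\sigma|^2+\sum_a|\bar g^a_{\sigma'}-\tau^a|^2$$
tends to zero in probability, because $\sigma'\le T$.

By (14) and (15), we can therefore choose one outcome in each sufficiently late model with the following properties: $\sigma<1$; $|\nu\cdot\bar g_\sigma|\ge\delta$; $\Gamma$ and the first group of conditional expectations stay bounded; and the last conditional expectation tends to zero.

The zooms at these outcomes form a concentrating sequence with levels $\alpha^{1/q}$, and all $j+1$ fields remain admissible. Along a subsequence, $\bar g_\sigma\to\tau^{j+1}$ with $|\nu\cdot\tau^{j+1}|\ge\delta$. This sequence has rank $j+1$, a contradiction.

**Step 5. Contradiction with (6).** Fix $f\in C_c^\infty$ and put
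$$A=\nu\,\nabla f^{\rm T}-\nabla f\,\nu^{\rm T},\qquad J=\int|AS|^2d\mu .$$
By (a), $J$ is bounded. By (6), the functional $u\mapsto\int AS:(\nabla u\,S)\,d\mu$ is bounded by $J^{1/2}$ times the square root of the right side of (6). The Riesz representation theorem gives a symmetric matrix field $\Sigma$ and a vector field $z$ such that $G=AS^2-\Sigma$ satisfies
$$\int G:\nabla u\,d\mu=\int z\cdot u\,b\,d\mu,\qquad \frac1K\int|\Sigma|^2d\mu+\int|z|^2b\,d\mu\le J. \tag{16}$$
Each row $G_a$ is admissible, with $k=-z_ab$. So is $(\partial_af/\gamma_1)G_a$. Step 4 then gives
$$\int G:(\nabla f\,\nu^{\rm T})\,d\mu\to0 .$$
Since $A$ is skew-symmetric, $G:A=|AS|^2$. Taking $u=f\nu$ in (16), we obtain
$$J\le J^{1/2}\Big(\int f^2b\,d\mu\Big)^{1/2}+o(1),\qquad\text{hence}\qquad J\le\int f^2b\,d\mu+o(1). \tag{17}$$

By (a) and $\int\gamma_1d\mu=1$, there is a fixed $\chi\in C_c^\infty$ with $\int\chi^2d\mu\ge1/2$ and $\int\chi^2b\,d\mu\le C$. Sum (17) over the $2d$ functions $\chi\cos(\omega x_a)/\omega$ and $\chi\sin(\omega x_a)/\omega$. The cross terms cancel, and
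$$\sum_a|(\nu e_a^{\rm T}-e_a\nu^{\rm T})S|^2=1+(d-2)|S\nu|^2\ge1 .$$
Thus $1/2\le C/\omega^2+o(1)$, which is false for a large fixed $\omega$. □

### C. Proof of Lemma 3

**Step 1. Weights.** Some multicopter is off its waypoint, so its attraction is balanced by a nonzero repulsion. Thus $\mu\ne0$.

The Puiseux expansion at $0$ gives $\phi(s)\sim as^{-p}$ with $a,p>0$, and it may be differentiated termwise. Hence $sF(s)\ge1$ on some interval $(0,s_0]$ with $s_0<1$. Since $\phi'$ is locally Lipschitz, it also follows that
$$s^2|\phi''(s)|\le C(1+sF(s))\quad\text{for almost all }s>0. \tag{18}$$
A free multicopter has saturated attraction, so $\sum_jF(s_{ij})\ge1$. Whether or not it has a neighbor within $s_0$, this gives $\pi_i\ge s_0$.

Call $\{i,j\}$ an *edge* if $s_{ij}\le1$. Partition space into cubes of diameter $s_0$, and let $N_i$ be the number of multicopters in the cube containing $\xi_i$. Then $\pi_i\ge N_i-1$. So $\pi_i\ge cN_i$ unless $i$ is anchored and $N_i=1$.

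Assign each edge to the endpoint with larger $N_i$, breaking ties in favor of a free endpoint. This is possible because no edge has two anchored endpoints. Multicopter $i$ receives at most $CN_i$ edges, and none in the exceptional case. Thus it receives at most $C\pi_i$ edges.

**Step 2. Second variation.** The $i$th attraction term in (3) is a concave function of $D_i^2$. Under a displacement $x$, it therefore exceeds its linearization by at most $\frac12\kappa_i|x|^2$, where $\kappa_i=\min(k_1,v_{{\rm m},i}/D_i)$.

For displacements $\varepsilon u_i$, put $q_{ij}=(u_i-u_j)/s_{ij}$. The distance $s_{ij}$ changes by
$$s_{ij}\Big(\varepsilon\,n_{ij}\cdot q_{ij}+\tfrac12\varepsilon^2\big(|q_{ij}|^2-(n_{ij}\cdot q_{ij})^2\big)\Big)+O(\varepsilon^3).$$
The first-order terms in $V$ cancel. Local minimality and (18) give
$$\sum_{\rm edges}\pi_{ij}|q_{ij}|^2\le C\sum_{\rm edges}(1+\pi_{ij})(n_{ij}\cdot q_{ij})^2+\sum_i\kappa_i|u_i|^2. \tag{19}$$

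**Step 3. Averaging.** Given a smooth $u$, let $u_i$ be its mean on $B(\xi_i,1)$, and let $E_i=\int|e(u)|^2d\beta_i$. By (4), there is a skew-symmetric $\Omega_i$ with $\int|\nabla u-\Omega_i|^2d\beta_i\le CE_i$.

For an edge, $q_{ij}$ is an average of $\nabla u\,n_{ij}$ over unit balls centered on the segment from $\xi_j$ to $\xi_i$. These balls lie in $B(\xi_i,2)$, so $|q_{ij}-\Omega_in_{ij}|^2\le CE_i$. Hence, for either endpoint $i$,
$$(n_{ij}\cdot q_{ij})^2\le CE_i,\qquad \int|\nabla u\,n_{ij}|^2d\beta_i\le C|q_{ij}|^2+CE_i .$$
Multiply the second inequality by $\pi_{ij}$ and sum. Then use (19), the first inequality, and the assignment of edges in Step 1. The result is
$$\int|\nabla u\,S|^2d\mu\le C\sum_i\pi_iE_i+C\sum_i\kappa_i|u_i|^2 .$$
For anchored $i$, we have $u_i=0$. For free $i$, we have $\kappa_i\le2/D_i$ and $|u_i|^2\le2^d\int|u|^2d\beta_i$. This proves (7). □

### D. Proof of Proposition 1

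We have $x\cdot\operatorname{sat}(x,a)\ge a|x|-a^2/4$. The attraction in (2) has norm at most $v_{{\rm m},i}$, so
$$R_i\cdot\dot\xi_i\ge v_{{\rm m},i}|R_i|-\tfrac94v_{{\rm m},i}^2 .$$
Summing gives $\dot V_{\rm r}\le-v_0\sum_i|R_i|+9Nv_0^2$.

If $V_{\rm r}>N^2\phi(s_1)$, then some pair has $s_{ij}<s_1$. Sum the repulsions over the multicopters on one side of the perpendicular bisector of this pair. Internal forces cancel, and all forces across the bisector have normal components of the same sign. Therefore $\sum_k|R_k|\ge F(s_{ij})>9Nv_0$, and $\dot V_{\rm r}<0$. So $V_{\rm r}$ cannot rise above $N^2\phi(s_1)$. □
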